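# On the number of modes of the likelihood and of ML estimates for an $L_p$ ball in $R^k$

Claude

*Autonomous unpublished manuscript*

**Abstract:** A centered $L_p$ ball in $R^k$, with unknown shape $p$ and radius $r$, is to be estimated from $n$ uniform observations. Tsai and DasGupta (2004) reported that the profile likelihood of $p$ usually looks unimodal. This paper determines how far that can fail. In the plane it never fails, unless all observations lie on the axes. For $k\ge3$, the largest possible number of modes has exact order $nk^{2/3}$, uniformly in $n$ and $k$. If also $n\ge3$, the largest possible number of distinct maximum likelihood estimates has the same order. For a fixed true ball, the probability of a second mode tends to zero as $n\to\infty$, and for the Euclidean ball in $R^3$ it has exact order $1/n$.

*Keywords and phrases:* ball, equal-weight quadrature, maximum likelihood, minimum volume, Stieltjes function, unimodality.

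*AMS subject classifications:* 62F10, 52A40, 41A55.

## 1. Introduction

One way to estimate a region from points scattered in it is to report the smallest member of a parametric family that covers them. Tsai and DasGupta (2004) studied this method for the balls
$$B_{p,r}=\{x\in R^k:\|x\|_p\le r\},\qquad 0<p\le\infty,\quad r>0,\quad k\ge2 .$$
Under uniform sampling, a maximum likelihood (ML) estimate is a ball of least volume containing the sample. They proved strong consistency. To compute the estimate they maximized the profile likelihood of $p$, which in their experience was mostly unimodal. We ask how many modes it can have, and how many balls can tie for the least volume.

For ellipsoids, the least-volume cover is unique in every dimension; see John (1948) and Danzer et al. (1957). The usual proofs rest on convexity. That argument is unavailable here, because the logarithm of the covering volume is the sum of a convex and a strictly concave function of $1/p$. Multiple modes have been studied in other models, for example by Reeds (1985) for the Cauchy location family and by Drton (2008) for the Behrens–Fisher problem. For the present model we know of no earlier bound on their number, even in the plane.

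Our starting point is that the $p$th power of the radius of a ball of volume $2^k$ is the Laplace transform of a positive measure of mass $k$. Related Stieltjes representations for gamma functions appear in Berg (2004) and Berg and Pedersen (2009). An observation produces many modes when its $k$ coordinates nearly form an equal-weight quadrature for this measure. The theory of such quadratures goes back to Bernstein (1937). We adapt the topological construction of Kane (2015), and we use Fejér-type test polynomials, as do Gilboa and Peled (2017). The general theorem of the latter paper concerns exact quadratures for a fixed doubling weight and does not cover our situation.

Throughout, the observations $x_1,\dots,x_n$ are nonzero and $\lambda$ is Lebesgue measure. Except in Section 4.1, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Put
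$$\Phi(p)=\min\{\sqrt{kp},\ k/p\}.$$
The maximum of $\Phi$ is $k^{2/3}$, attained at $p=k^{1/3}$.

Section 2 derives the representation. Section 3 proves unimodality in the plane and the order $nk^{2/3}$ for $k\ge3$. It also locates the modes: whenever $\Phi(p)\ge C\log k$, the largest number in $[p,2p]$ has order $n\Phi(p)$. Section 4 treats random samples.

## 2. The profile likelihood

We have $\lambda(B_{p,r})=(2r/\rho(p))^k$, where
$$\rho(p)=\frac{\Gamma(1+k/p)^{1/k}}{\Gamma(1+1/p)},\qquad \rho(\infty)=1 .$$
Define
$$f_x(p)=\log\frac{\|x\|_p}{\rho(p)},\qquad F(p)=\max_{i\le n}f_{x_i}(p).$$
The profile likelihood is $(2e^{F(p)})^{-kn}$. Thus a *mode* is a local minimum point of $F$ on $(0,\infty]$, and the ML estimates correspond to the global minimum points.

Between two modes, $F$ has a possibly nonstrict local maximum. This is also a local maximum of any $f_{x_i}$ that equals $F$ there. Hence, in any interval,
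$$\#\{\text{modes}\}\le1+\sum_{i=1}^n\#\{\text{critical points of }f_{x_i}\}.\tag{1}$$

For a single vector $x$, write $x_j$ for its coordinates. With
$$Z_x(p)=\sum_{j=1}^k|x_j|^p,\qquad R(p)=\rho(p)^p,$$
we have $f_x=p^{-1}\log(Z_x/R)$. Rescaling $x$ adds a constant to $f_x$.

**Proposition 1.** *Let $\xi(y)=(y/k)\lfloor k\{1/y\}\rfloor$, where braces denote the fractional part. Then*
$$\log R(p)=\int_0^k\frac{\xi(y)}{p+y}\,dy.\tag{2}$$
*Moreover, there is a decreasing function $w$ with integral $k-1$ such that*
$$R(p)=1+\int_0^\infty e^{-ps}w(s)\,ds,\qquad w(s)\asymp\frac{k}{(1+s)^2}.\tag{3}$$

*Proof.* **Step 1.** The Weierstrass product gives
$$\frac{\log\Gamma(1+t)}t=-\gamma+\sum_{j\ge1}\int_j^\infty\frac{t\,dv}{v^2(v+t)}=-\gamma+\int_0^\infty\frac{\lfloor v\rfloor\,t\,dv}{v^2(v+t)} .$$
Subtract this identity from its version at $kt$, in which we replace $v$ by $kv$. Setting $t=1/p$ and $v=1/y$ gives (2).

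Note that $0\le\xi(y)\le\min(y,1)$ and that $\xi$ vanishes beyond $k$. Also $\xi(y)\ge y/3$ when $\{1/y\}\ge1/2$. Therefore
$$\int_0^p\xi(y)\,dy\ge\frac16\sum_{j\ge\lceil1/p\rceil}(j+1)^{-3}\ge cp^2\qquad(0<p\le1).\tag{4}$$

**Step 2.** Formula (2) extends $R$ analytically off $[-k,0]$. Since $0\le\xi\le1$, the argument of $R$ lies in $[-\pi,0]$ on the upper half plane. At infinity, $R(z)=1+z^{-1}\int\xi+O(z^{-2})$. Nevanlinna's representation therefore gives
$$R(z)=1+\int\frac{\sigma(dy)}{z+y}$$
for a positive measure $\sigma$ on $[0,k]$ of mass $\int\xi\le k$.

Take $w(s)=\int e^{-sy}\sigma(dy)$. This function is decreasing and at most $k$. Stirling's formula gives $R(0+)=k$, so $\int w=k-1$ and $\int\xi(y)y^{-1}dy=\log k$.

**Step 3.** Let $p\le1$ and $A_j=\int\xi(y)(p+y)^{-j}dy$. Then
$$k/e\le R(1)\le R(p)\le k,\qquad A_2\le1+\log(1+1/p),\qquad A_3\asymp1/p,$$
where the lower bound on $A_3$ uses (4). Hence
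$$\int_0^\infty s^2e^{-ps}w(s)\,ds=R''(p)=R(p)(A_2^2+2A_3)\asymp k/p .$$
The left side is at least $cp^{-3}w(1/p)$. Together with $w\le k$, this proves the upper bound in (3).

By that upper bound, the range $s\le\delta/p$ contributes at most half of the integral, for a small absolute $\delta$. The remaining range contributes at most $2p^{-3}w(\delta/p)$. Thus $w(s)\ge ck/s^2$ for $s\ge\delta$, and monotonicity completes the proof. □

We shall use the substitution $y=e^{-\alpha s}$, where $\alpha>0$. It turns $w(s)\,ds$ into $w_\alpha(y)\,dy$ on $(0,1)$, with
$$R(i\alpha)=1+\int_0^1y^iw_\alpha(y)\,dy,\qquad w_\alpha(y)\asymp\frac{k\alpha}{y\,(\alpha+\log(1/y))^2}.\tag{5}$$

Two kinds of points will be useful. If $x$ is on an axis, $f_x$ is strictly increasing. If $x$ is on the diagonal, then
$$f_x(p)=\text{const}+\int\frac{\xi(y)}{y(p+y)}\,dy ,$$
which is strictly decreasing and, by (4), tends to $\infty$ as $p\downarrow0$. By comparison with a diagonal point, $f_x(0+)=\infty$ whenever $x$ has no zero coordinate.

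The derivatives of $f_x$ have a convenient form. Put $\omega_j=|x_j|^p/Z_x(p)$, and let $H_x$ and $V_x$ be the mean and variance of $-\log\omega_j$ under the probability vector $\omega$. Differentiation gives
$$f_x'=\frac{H_*-H_x}{p^2},\qquad\text{and at a critical point}\qquad f_x''=\frac{V_x-V_*}{p^3},\tag{6}$$
where, with $\psi$ the digamma function,
$$H_*(p)=\psi(1+k/p)-\psi(1+1/p)=\int\frac{(2p+y)\,\xi(y)}{(p+y)^2}\,dy,$$
$$V_*(p)=-pH_*'(p)=\int\frac{2p^2\xi(y)}{(p+y)^3}\,dy .$$
In particular, $H_*$ decreases strictly from $\log k$ to $0$.

**Lemma 1.** *There is an absolute $c_0>0$ such that every critical point of $f_x$ outside $I_k=[c_0/k,\,41k]$ is a nondegenerate local minimum. Consequently, there is at most one on each side of $I_k$.*

*Proof.* Let $p$ be critical, so that $H=H_x=H_*>0$. We must show that $V_x>V_*$.

Suppose $p>41k$. Then $V_*\le H\le2k/p<e^{-3}$. Let $\omega_1$ be the largest weight. Since $\omega_1\ge e^{-H}$, we have $1-\omega_1\le e^{-3}$. Therefore
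$$H_1:=\sum_{j\ge2}\omega_j\log(1/\omega_j)\ge3(1-\omega_1)\ge3\omega_1\log(1/\omega_1).$$
So $H_1\ge3H/4$, and $V_x\ge3H_1-H^2>H\ge V_*$.

Suppose $p<c_0/k$, and put $D=\log k-H>0$. Then
$$D=\int\frac{p^2\xi(y)}{y(p+y)^2}\,dy\le p,\qquad 2D-V_*=\int\frac{2p^3\xi(y)}{y(p+y)^3}\,dy\ge cp,$$
by (4). Thus $V_*\le(2-c)D$.

Now write $k\omega_j=1+u_j$. Then
$$kD=\sum_j\big[(1+u_j)\log(1+u_j)-u_j\big]\le c_0,$$
and each summand is nonnegative. Hence $\max_j|u_j|\to0$ as $c_0\to0$, uniformly in $k$ and $x$. In this limit $D=(1+o(1))\sum u_j^2/(2k)$ and
$$V_x=k^{-1}\sum_j(1+u_j)\log^2(1+u_j)-D^2=(2+o(1))D .$$
A sufficiently small $c_0$ gives $V_x>V_*$. □

## 3. The number of modes

### 3.1. Unimodality in the plane

**Theorem 1.** *Let $k=2$, and suppose the sample is not contained in the coordinate axes. Then there is $\hat p\in(0,\infty]$ such that the profile likelihood is strictly increasing on $(0,\hat p]$ and strictly decreasing on $[\hat p,\infty]$. More generally, every compact planar set not contained in the axes has exactly one covering ball $B_{p,r}$ of least area.*

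*Proof.* The argument is a form of Laguerre's rule of signs. Let $q$ be a critical point of $f_x$, and rescale $x$ so that $f_x(q)=0$. Write $|x_j|=e^{-s_j}$, with $s_1\le s_2\le\infty$. By (3),
$$L(p):=\frac{Z_x(p)-R(p)}p=\int_{-\infty}^\infty e^{-ps}\Delta(s)\,ds,$$
where
$$\Delta(s)=\#\{j:s_j\le s\}-\mathbf 1_{\{s\ge0\}}\Big(1+\int_0^sw\Big).$$
We have $L(q)=L'(q)=0$.

Put $a=\max(s_2,0)$. Since $\int w=1$, the function $\Delta$ is nonnegative on $(-\infty,0)$, negative on $(0,a)$, and positive on $(a,\infty)$. If $a=\infty$, this forces $L'(q)>0$, which is impossible. Hence $a$ is finite, and
$$L''(q)=\int s(s-a)e^{-qs}\Delta(s)\,ds>0 .$$
So every critical point of $f_x$ is a strict local minimum.

Let $F$ be the maximum of $f_x$ over the nonzero points of the sample or compact set. It has no local maximum in $(0,\infty)$. Thus $F(p_2)<\max\{F(p_1),F(p_3)\}$ whenever $p_1<p_2<p_3$. Since $F$ is continuous on $(0,\infty]$ and $F(0+)=\infty$, both assertions follow. □

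### 3.2. An upper bound in all dimensions

**Theorem 2.** *For all $k\ge2$ and $n\ge1$, the profile likelihood has at most $Cnk^{2/3}$ modes. For every $p>0$, at most $Cn(\Phi(p)+\log k)$ of them lie in $[p,2p]$.*

**Remark 1.** Many critical points force $Z_x$, after rescaling, to be exponentially close to $R$. The next lemma limits this closeness, because $Z_x$ is the transform of a sum of unit masses.

We use the following classical fact. A polynomial of degree at most $d$ that is bounded by $1$ on $[0,1]$ has coefficients bounded by $6^d$. This follows from Bernstein's growth bound $(3+\sqrt8)^d$ on the unit circle and Cauchy's estimate.

**Lemma 2.** *If $c_0/(2k)\le p\le41k$, then every $x\in R^k$ satisfies*
$$\delta:=\sup_{[p,16p]}|Z_x-R|\ge e^{-C\Phi(p)} .$$

*Proof.* **Step 1.** In this range $\Phi(p)\ge c$. Let $m=\lceil A\Phi(p)\rceil$, where $A\ge1$ will be a large absolute constant. Put $\alpha=p/m$ and $y_j=|x_j|^\alpha$.

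We construct a polynomial $T$, nonnegative on the real line, divisible by $y^{2m}$ and of degree at most $8m$, such that $T(1)=0$, $T\le1$ on $[0,1]$, and
$$u:=\int Tw_\alpha\le C\tau,\qquad v:=\int T^2w_\alpha\ge c\tau .\tag{7}$$
Here $c,C$ do not depend on $A$, and $c_A\le\tau\le1/A$ for some $c_A>0$ depending only on $A$.

**Step 2.** Suppose $p\le k^{1/3}$. Then $\alpha\le1$. Take $\tau=k\alpha/m=kp/m^2$ and
$$T(y)=(4y(1-y))^{2m}K(y)^2,\qquad K(y)=\frac{\sin((2m+1)\varphi)}{(2m+1)\sin\varphi},\qquad 2y-1=\sin\varphi .$$
The polynomial $K$ has degree $2m$. On $[0,1]$ it satisfies $|K|\le\min\{1,1/(m|2y-1|)\}$, so $\int_0^1K^2\le C/m$.

By (5), $w_\alpha\le Ck\alpha/(y(1-y)^2)$, which gives the bound on $u$. For $|2y-1|\le1/(2m+1)$ we have $T\ge c$ and $w_\alpha\ge ck\alpha$, which gives the bound on $v$.

**Step 3.** Suppose $p>k^{1/3}$. Take $\tau=k/(\alpha m^2)=k/(pm)$, and note that $\alpha m^2\ge k$. Let
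$$T(y)=y^{2m}K(y)^2,\qquad K(y)=\frac{\sin^4(m\varphi)}{m^2\sin^2\varphi},\qquad y=\cos^2\varphi .$$
Now $K$ has degree $2m-1$ and vanishes at $1$. On $[0,1]$ it satisfies $0\le K\le\min\{1,1/(m^2(1-y))\}$, so $\int_0^1K^2\le2/m^2$.

Since $w_\alpha\le Ck/(\alpha y)$, the bound on $u$ follows. The range $1/(2m)\le\varphi\le1/m$ corresponds to a $y$-interval of length at least $c/m^2$. There $T\ge c$ and $\log(1/y)\le C/m^2\le C\alpha$, so $w_\alpha\ge ck/\alpha$. This proves (7).

**Step 4.** Fix $A$ so large that $u\le1$ and $v-u^2\ge c\tau/2$. Then $v-u^2$ is bounded below by a positive absolute constant.

Every power $y^i$ in $T$ or $T^2$ has $i\alpha\in[p,16p]$. By (5) and the coefficient bound,
$$\Big|\sum_jT(y_j)-u\Big|\le\varepsilon,\qquad\Big|\sum_jT(y_j)^2-v\Big|\le\varepsilon,\qquad\text{where }\varepsilon=C^m\delta .$$
But $\sum T(y_j)^2\le(\sum T(y_j))^2$, so $v-\varepsilon\le(u+\varepsilon)^2$. Hence $\varepsilon\ge c$, and the lemma follows. □

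*Proof of Theorem 2.* **Step 1.** Let $p$ be as in Lemma 2, and suppose $f_x$ has $N\ge1$ distinct critical points in $[p,2p]$. Put $g=\log(Z_x/R)$. The critical points are the zeros of $g(q)-qg'(q)$. By Rolle's theorem, $g''$ has at least $N-1$ zeros in $[p,2p]$.

**Step 2.** Rescaling $x$ leaves $g''$ unchanged, so assume $\max_j|x_j|=1$. The function
$$Q=Z_x^2g''=Z_xZ_x''-(Z_x')^2-Z_x^2(\log R)''$$
is analytic in the right half plane, by (2). On the disc $|z-9p|\le8.5p$ we have $|Z_x^{(i)}|\le Ckp^{-i}$ for $i\le2$, and $|(\log R)''|\le Cp^{-2}$. Thus $|Q|\le Ck^2p^{-2}$ there.

Divide $Q$ by the Blaschke factors of the disc at the $N-1$ zeros and apply the maximum principle. Since $Z_x\ge1$ on the positive axis, we obtain
$$|g''|\le Ck^2p^{-2}\theta^N\quad\text{on }[p,16p],$$
with an absolute $\theta<1$.

**Step 3.** Now rescale $x$ so that $g$ vanishes at one of the critical points. Then $g'$ vanishes there too, and $|g|\le Ck^2\theta^N$ on $[p,16p]$.

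If this bound exceeds $1$, then $N\le C\log k$. Otherwise $|Z_x-R|\le Ck^3\theta^N$ on $[p,16p]$, and Lemma 2 applies. In both cases,
$$N\le C(\Phi(p)+\log k).$$
For all other $p$, Lemma 1 gives $N\le1$.

**Step 4.** Cover $I_k$ by $O(\log k)$ dyadic intervals. Since $\sum_{j\in\mathbb Z}\Phi(2^j)\le Ck^{2/3}$, the function $f_x$ has at most $C(k^{2/3}+\log^2k)\le Ck^{2/3}$ critical points in all. Both assertions now follow from (1). □

### 3.3. Sharpness, and multiple ML estimates

**Theorem 3.** *Let $k\ge3$.*

(i) *For every $n\ge3$, some sample has at least $\max\{n-1,\,cnk^{2/3}\}$ distinct ML estimates.*

(ii) *For every $n\ge1$, there is a nonempty open set of samples with at least $cnk^{2/3}$ modes.*

(iii) *If $\Phi(p)\ge C\log k$, then* (i) *and* (ii) *hold with the lower bound $cn\Phi(p)$ when only shapes in $[p,2p]$ are counted.*

(iv) *Some compact set in $R^k$ has a continuum of covering balls of least volume.*

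**Remark 2.** Rescaling a sample does not change its modes. So the event in (ii) has positive probability under every true ball.

We first construct a point whose function $f_x$ vanishes to high order. This needs a weighted form of Bernstein's inequality.

**Lemma 3.** *Let $d\ge1$ and $d^2\alpha^2+d\le ck\alpha$, with $c$ sufficiently small. Every polynomial $G$ of degree at most $d$ that is nonnegative on $[0,1]$ satisfies*
$$\int_0^1|G'|\le\int_0^1Gw_\alpha .$$

*Proof.* Put $g(\theta)=G((1+\cos\theta)/2)$. The $L^1$ Bernstein inequality (Zygmund (1959), Chapter X) gives $\int_0^\pi|g'|\le d\int_0^\pi g$.

Since $g\ge0$, its Fourier coefficients are bounded by its mean, and so $\max g\le(3d/\pi)\int_0^\pi g$. Thus $[0,1/(2d)]$ carries at most half of $\int_0^\pi g$. It follows that
$$\int_0^1|G'|\le2d\int_0^{1-1/(40d^2)}\frac{G(y)\,dy}{\sqrt{y(1-y)}} .$$
In this range,
$$d\,(\alpha+\log(1/y))^2\sqrt{y/(1-y)}\le C(d^2\alpha^2+d).$$
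By (5) and the hypothesis, $2d/\sqrt{y(1-y)}\le w_\alpha(y)$ there. □

**Lemma 4.** *Let $m$ be an integer with $\log_2(100k)\le m\le c\Phi(p)$, with $c$ sufficiently small. There is an $x$ with distinct positive coordinates such that $f_x$ has a zero of order greater than $m$ at $p$.*

*Proof.* Put $L=8m$, $\alpha=p/(2L)$, $y=e^{-\alpha s}$ and $N=k-1$. Let $\mathcal T$ be the space of functions $e^{-ps}P(s)$ with $\deg P\le m$. We regard them as continuous functions of $y\in[0,1]$, vanishing at $0$, and use the supremum norm.

**Step 1.** We show that each $T\in\mathcal T$ of norm $1$ is within $\varepsilon=2^{-m}$ of a polynomial $\tilde T(y)$ of degree at most $64m$.

With $u=ps/2=L\log(1/y)$, write
$$T=y^{2L}\sum_{j\le m}b_ju^j/j! .$$
The sum is bounded by $e^{2m}$ for $0\le u\le m$. The coefficient bound, applied in the variable $u/m$, gives $|b_j|\le(6e^2)^m$. Hence $\sum|b_j|\le128^m$.

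Each $u^j/j!$ is a power series in $1-y$ with nonnegative coefficients. These coefficients are dominated by those of $e^u=y^{-L}$. Truncate the series after degree $6L$. The resulting error in $y^{2L}u^j/j!$ is at most $y^L\le2^{-L}$ for $y\le1/2$. For $y\ge1/2$, comparison with the series for $y^{-L}$ at $1-y=3/4$ bounds it by $(2/3)^{6L}4^L\le2^{-L}$. The total error is at most $128^m2^{-8m}=\varepsilon$.

**Step 2.** Let $M=N\max T-\int Tw_\alpha$. Our assumption on $m$ allows Lemma 3 with $d=64m$. Applying it to $\max T+\varepsilon-\tilde T$ gives
$$1-2\varepsilon\le\int_0^1|\tilde T'|\le M+2N\varepsilon .$$
The first inequality holds because $T(0)=0$ and $\|T\|=1$. Since $k\varepsilon\le0.01$, we obtain $M\ge0.98$.

**Step 3.** We now follow the method of Kane (2015). For $\|T\|\le1$, let $\phi_T$ be the probability density on $[0,1]$ proportional to $e^{\beta T}$. By equicontinuity, $\beta$ can be chosen so that
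$$N\int T\phi_T\ge N\max T-0.1\qquad\text{whenever }\|T\|=1 .$$
Let $y_j(T)$ be the $(j-\frac12)/N$ quantile of $\phi_T$, for $1\le j\le N$. These points are distinct, lie in $(0,1)$, and depend continuously on $T$. Define a linear functional on $\mathcal T$ by
$$\Lambda_T(U)=\sum_{j=1}^NU(y_j(T))-\int Uw_\alpha .$$
The counting function of the quantiles differs from $N\int_0^y\phi_T$ by at most $1/2$. Integration by parts therefore gives, for $\|T\|=1$,
$$\Big|\sum_j\tilde T(y_j(T))-N\int\tilde T\phi_T\Big|\le\frac12\int|\tilde T'|\le\frac M2+N\varepsilon .$$
Consequently,
$$\Lambda_T(T)\ge M/2-0.1-3N\varepsilon>0\qquad(\|T\|=1).$$

**Step 4.** Identify $\mathcal T$ with its dual by an inner product. The continuous field $T\mapsto\Lambda_T$ has positive inner product with $T$ on the boundary of the unit ball. By Brouwer's theorem it vanishes at some $T$.

Take $x=(1,y_1(T)^{1/\alpha},\dots,y_N(T)^{1/\alpha})$. By (3), the identity $\Lambda_T=0$ says that $Z_x-R$ and its first $m$ derivatives vanish at $p$. □

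*Proof of Theorem 3.* Call $x$ *$b$-flat at $p$* if its coordinates are distinct and positive, $2b<k$, and
$$f_x(q)=-\kappa(q-p)^{2b}+O(|q-p|^{2b+1})\qquad\text{for some }\kappa>0 .$$

**Step 1. Flat points exist.** We have $\partial f_x(q)/\partial\log x_j=x_j^q/Z_x(q)$. If the coordinates are distinct and positive, the Vandermonde matrix $(x_j^p\log^ix_j)_{0\le i\le m,\ j\le k}$ has full row rank for $m<k$. Multiplication by $1/Z_x$ acts invertibly on Taylor coefficients. Therefore
$$x\mapsto\big(f_x(p),f_x'(p),\dots,f_x^{(m)}(p)\big)\quad\text{is a submersion at }x.\tag{8}$$
Apply Lemma 4 with $m=2b$, and use (8) to make the last derivative negative while keeping the others zero. Whenever $\Phi(p)\ge C\log k$, this gives a $b$-flat point at $p$ with $b\asymp\Phi(p)$ and $b\ge2$.

There is also a $1$-flat point for every $k\ge3$. For $x=(1,1,0,\dots,0)$ we have $H_x=\log2$ and $V_x=0$. Since $0<\log2<\log k$, (6) shows that $f_x$ has a nondegenerate local maximum. This persists under a small perturbation making the coordinates distinct and positive. Rescale so that its height is zero.

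**Step 2. Prescribing zeros.** Let $x^*$ be $b$-flat at $p$. The divided differences
$$f_x[t_1],\ f_x[t_1,t_2],\ \dots,\ f_x[t_1,\dots,t_{2b}]$$
are smooth in $(x,t)$, including at repeated nodes. They vanish at $(x^*;p,\dots,p)$.

By (8) and the implicit function theorem, there are an interval $J$ around $p$ and a continuous map $t\mapsto x(t)$ on $J^{2b}$ that makes them all zero. Newton's interpolation formula gives
$$f_{x(t)}(q)=-a(t,q)\prod_{l=1}^{2b}(q-t_l),\qquad q\in J,\tag{9}$$
where $a(t,q)=-f_{x(t)}[t_1,\dots,t_{2b},q]$. After shrinking $J$, this factor is close to $\kappa$ and hence positive.

**Step 3. Many ML estimates.** Let $n\ge3$ and $B=(n-2)b$. Choose $q_0<\dots<q_B$ in $J$. Distribute the intervals $(q_{l-1},q_l)$ among $n-2$ observations, giving $b$ intervals to each.

For each observation apply (9), using as nodes the endpoints of its intervals, counted with multiplicity. Its function is positive on its own intervals and nonpositive on the rest of $J$. Hence the maximum of these $n-2$ functions is nonnegative on $[q_0,q_B]$ and vanishes there exactly at $q_0,\dots,q_B$.

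Add a diagonal point scaled so that its function vanishes at $q_0$, and an axis point scaled so that its function vanishes at $q_B$. The first function is positive exactly to the left of $q_0$, and the second exactly to the right of $q_B$. Thus $F\ge0$ on $(0,\infty]$, with equality exactly at the $q_l$. This sample has precisely $(n-2)b+1$ ML estimates.

**Step 4. Conclusion.** The case $b=1$ gives $n-1$ estimates, which proves (i) for bounded $k$. For large $k$, use also a flat point at $p=k^{1/3}$. For the estimates in (iii), use a flat point at $3p/2$ and take $J\subset(p,2p)$.

All the $q_l$ are strict local minima, so nearby samples have at least as many modes. For $n=1,2$, take the single observation obtained from (9) in the case $n=3$, repeated if necessary. It has $b-1$ strict local minima. For bounded $k$ and $n\le2$, the one mode guaranteed by $F(0+)=\infty$ suffices. This proves (ii) and the rest of (iii).

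For (iv), let $b=1$. Take all the points $x(t,t)$ with $t\in[q_0,q_1]$, together with the diagonal and axis points of Step 3. Then $F=0$ on $[q_0,q_1]$ and $F>0$ elsewhere. □

## 4. Discussion

### 4.1. Random samples

The next result explains why a second mode is seldom seen in large samples. In this subsection, constants may depend on $k$ and $p_0$.

**Theorem 4.** *Fix $k\ge3$ and $S=B_{p_0,r_0}$. Let $P_n$ be the probability that $n$ independent uniform points in $S$ give more than one mode. Then $P_n\to0$. Moreover, $P_n=O(1/n)$ unless $p_0$ is one of the $k-2$ values satisfying $H_*(p_0)\in\{\log2,\dots,\log(k-1)\}$. For $k=3$ and $p_0=2$, we have $P_n\asymp1/n$ as $n\to\infty$.*

*Proof.* Take $r_0=1$. Let $\mu$ be the uniform distribution on $S$, and let $X$ have law $\mu$.

**Step 1.** For nonzero $x\in S$, let $U(x)$ be the smallest value of $\mu(S\setminus B_{q,\|x\|_q})$ over the critical points $q\in I_k$ of $f_x$. Put $U(x)=1$ if there are none.

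By Lemma 1, a second mode requires one of these balls, for some observation $x$, to contain all the other observations. The number of critical points of $f_x$ is bounded by the proof of Theorem 2. Hence, for $n\ge2$,
$$P_n\le CnE(1-U(X))^{n-1}\le Cn^2\int_0^1(1-\delta)^{n-2}P\{U(X)\le\delta\}\,d\delta .\tag{10}$$

**Step 2.** Consider a sequence of such pairs $(x,q)$ whose missed mass tends to zero. At any limit point, $q$ is critical for $f_x$, and $S\subset B_{q,\|x\|_q}$.

If $q>p_0$, the inclusion forces $x$ to lie on an axis, where $H_x=0$. If $q<p_0$, it forces all $|x_j|$ to be equal, and then $H_x=\log k$. Both cases contradict (6). So $q\to p_0$ and $\|x\|_{p_0}\to1$.

In particular, if $p_0\notin I_k$, then $U$ is bounded away from zero and $P_n$ is exponentially small. Assume from now on that $p_0\in I_k$.

**Step 3.** Let $q$ be critical for $f_x$ and close to $p_0$. Put $B=B_{q,\|x\|_q}$ and $a=\log(\lambda(B)/\lambda(S))$. By (6) and its derivative, $f_x'$ and $f_x''$ are bounded near $p_0$, uniformly in $x$. Since $f_x'(q)=0$,
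$$a=k\log\|x\|_{p_0}+O((q-p_0)^2).\tag{11}$$
The variable $\|X\|_{p_0}^k$ is uniform on $[0,1]$ and independent of the direction of $X$. Conditioning on the direction gives
$$\mu(S\setminus B)=E\Big(1-\exp\big\{a-k[f_X(q)-f_X(p_0)]\big\}\Big)_+ .\tag{12}$$
By (11), $a\le C(q-p_0)^2$. By (6), $f_X'(p_0)$ is positive near the axes and negative near the diagonal. So (12) yields $\mu(S\setminus B)\ge c|q-p_0|$. Also $\mu(S\setminus B)\ge1-e^a$.

For small $\delta$, the inequality $U(x)\le\delta$ therefore implies $1-\|x\|_{p_0}\le C\delta$ and $|f_x'(p_0)|\le C\delta$. By independence,
$$P\{U(X)\le\delta\}\le C\delta\;P\{|H_X(p_0)-H_*(p_0)|\le C\delta\}.\tag{13}$$
On each open orthant, $H_x(p_0)$ is a nonconstant analytic function of $x$, so $H_X(p_0)$ has no atoms. Thus (13) is $o(\delta)$, and (10) gives $P_n\to0$.

**Step 4.** The weights $\omega$ of $X$ at $p_0$ have the Dirichlet distribution with all parameters $1/p_0$. In the coordinates $z_j=\log(\omega_j/\omega_k)$, $j<k$, their density is proportional to $\prod\omega_j^{1/p_0}$ and is at most $Ce^{-c|z|}$.

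Along each ray from the origin, $dH/d\log|z|=-V$. On the closed simplex, $V$ vanishes only at vectors that are uniform on their support, where $H\in\{\log1,\dots,\log k\}$. For nonexceptional $p_0$, compactness gives $V\ge c$ near the level $H=H_*(p_0)$.

Thus on each ray the event on the right of (13) occupies an interval of length $O(\delta)$ in $\log|z|$. Polar integration bounds its probability by $C\delta$. Now (10) gives $P_n=O(1/n)$.

**Step 5.** Let $k=3$ and $p_0=2$. Then
$$H_*=2/3\ne\log2,\qquad V_*=\pi^2/2-14/3>0.26 .$$
The entropy of $(2/3,1/3,0)$ is less than $2/3$. So some $(t,1-t,0)$ with $1/2<t<2/3$ has entropy $2/3$. At this vector,
$$V=t(1-t)\log^2\frac t{1-t}<\frac{(\log2)^2}4<0.13 .$$
A small perturbation gives an interior weight vector with $H=2/3$, $V<V_*$, and nonzero gradient of $H$ along the simplex.

Let $G_n$ consist of those $x\in S$ whose weights lie in a fixed small neighborhood of this vector and which satisfy
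$$|H_x(2)-2/3|\le1/n,\qquad\|x\|_2\ge1-1/n .$$
Then $\mu(G_n)\asymp n^{-2}$. For large $n$ and $x\in G_n$, (6) shows that $f_x$ has a strict local maximum at some $q=2+O(1/n)$. By (11) and (12), the corresponding ball misses mass $O(1/n)$.

Let $A_i$ be the event that the $i$th observation is in $G_n$ and all the others are in the interior of its ball. Then $P(A_i)\ge cn^{-2}$, while $P(A_i\cap A_j)\le Cn^{-4}$ for $i\ne j$. Bonferroni's inequality gives $P(\bigcup A_i)\ge c/n$. On this union, $F$ has a strict local maximum, and hence a mode on each side of it. □

### 4.2. Consequences and remaining questions

Theorem 1 justifies a simple line search for the ML estimate in the plane. For $k\ge3$ the unimodality behind such a search can fail, although by Theorem 4 it holds with probability tending to one for each fixed true ball.

The proofs also answer a purely geometric question. The largest number of centered $L_p$ spheres that enclose equal volumes and pass through one point has order $k^{2/3}$. The upper bound follows from Rolle's theorem and the count of critical points in Section 3.2. The lower bound follows from (9) with distinct nodes.

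We have not determined the best constants in Theorems 2 and 3. For $n\le2$, we have found the order of the number of modes but not that of the number of global maximizers. The rate in Theorem 4 at the exceptional shapes, and its dependence on $k$, also remain open.
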